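# CUR Decomposition by Partial Pivoting: A Superpolynomial Smoothed Lower Bound and a Matching Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial pivoting is one of the cheapest ways to choose the rows of a CUR decomposition, and it is the standard pivoting rule in Gaussian elimination. Its worst-case error is exponential, but a small random perturbation of the input has long been conjectured to make the error polynomial. We disprove this conjecture. We construct an $n\times n$ orthogonal matrix such that every matrix within entrywise distance $1/n$ of it has growth factor $n^{\Omega(\log\log n)}$. We also prove a matching upper bound: under Gaussian noise of standard deviation $n^{-a}$, for any fixed $a>0$, the smoothed growth factor is $n^{\Theta(\log\log n)}$. The same analysis shows that partial pivoting on a Gaussian sketch has polynomial error on every input.

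## 1 Introduction

A CUR decomposition represents a matrix through a few of its own columns and rows. Wang, Zhang and Li (2012) sought a CUR algorithm that is both scalable and provably accurate, and asked how many columns and rows are necessary. Boutsidis and Woodruff (2017) answered the second question up to constant factors.

In numerical practice, indices are often chosen by a much simpler rule, *partial pivoting*. Applied to singular vectors, it is the DEIM algorithm (Chaturantabut and Sorensen, 2010; Sorensen and Embree, 2016). Applied to a random sketch, it is the method recommended by Dong and Martinsson (2023). Applied to the matrix itself, it is Gaussian elimination. Its worst-case error bound doubles with every pivot, yet large errors are almost never observed (Trefethen and Schreiber, 1990).

The usual explanation is that bad inputs are fragile. Spielman and Teng (2006) conjectured that Gaussian noise of standard deviation $\sigma$ makes the growth factor polynomial in $n/\sigma$ with high probability. To our knowledge, the best bound for general matrices has been $(n/\sigma)^{O(\log n)}$, and no superpolynomial lower bound was known.

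We show in Theorem 8 that the conjecture is false. For $n^{-2}\le\sigma\le1$, the true order is $\sigma^{-\Theta(\log\log n)}$, up to factors polynomial in $n$. The counterexample uses the pivot search itself to measure the perturbation and cancel its effect. On the positive side, Corollary 9 gives a polynomial guarantee for CUR by partial pivoting on a Gaussian sketch.

Section 2 fixes notation and Section 3 reviews earlier bounds. Section 4 supplies two tools, and Section 5 states the results. Appendix A describes the construction, and Appendix B contains the proofs.

## 2 Notations

For a matrix $X$, let $\|X\|_2$ be the spectral norm, $\|X\|_{\max}$ the largest absolute entry, and $\rho(X)$ the largest Euclidean norm of a row. Put $\operatorname{vol}(X)=\det(XX^T)^{1/2}$. We write $X_I$ for the rows in a set $I$, and $\Omega_J$ for the columns of $\Omega$ in a set $J$. The rank-$k$ truncated SVD of $A$ is $A_k$, with $A_0=0$.

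The matrix $G$ has independent standard Gaussian entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and arithmetic is exact.

## 3 Previous Work in CUR Decomposition and Pivoting

Section 3.1 recalls the optimal size of a CUR decomposition. Section 3.2 describes partial pivoting and its known bounds.

### 3.1 Relative-Error CUR Algorithms

Wang, Zhang and Li (2012) obtained expected Frobenius error $(1+\epsilon)\|A-A_k\|_F$ from $O(k/\epsilon)$ columns and $O(k/\epsilon^2)$ rows. The number of rows was later reduced.

**Proposition 1 (Boutsidis and Woodruff, 2017).** *This error is attainable in polynomial time with $O(k/\epsilon)$ columns and $O(k/\epsilon)$ rows. Both orders are optimal.*

### 3.2 The Partial Pivoting Algorithm

> **Algorithm 1: Partial pivoting.**
>
> 1. **Input:** a matrix $Y$ with columns $y_1,\dots,y_r$. Set $\Pi_0=I$.
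> 2. For $t=1,\dots,r$:
>    - Compute $x=\Pi_{t-1}y_t$.
>    - Choose $i_t$ maximizing $|x_i|$, breaking ties arbitrarily. The *pivot* is $p_t=x_{i_t}$.
>    - Set $\Pi_t=(I-xe_{i_t}^T/p_t)\Pi_{t-1}$.
> 3. **Return** $i_1,\dots,i_r$.

The projectors $\Pi_t$ need not be formed. The matrix $\Pi_tY$ is the Schur complement, padded with zeros. It equals $Y-\mathbf{CUR}$, where $\mathbf C$ holds the first $t$ columns, $\mathbf R$ holds the pivot rows, and $\mathbf U$ inverts their intersection. The *growth factor* is therefore a normalized CUR error:
$$
\operatorname{gr}(Y)=\max_t\|\Pi_tY\|_{\max}/\|Y\|_{\max}.
$$
Its worst-case value in dimension $n$ is $2^{n-1}$ (Wilkinson, 1961). Define the *smoothed growth factor* by
$$
S(n,\sigma)=\sup_{\bar A\in\mathbb R^{n\times n},\ \|\bar A\|_2\le1}\ \operatorname{median}\ \operatorname{gr}(\bar A+\sigma G).
$$

**Proposition 2 (Sankar, 2004; Huang and Tikhomirov, 2024).** *For $0<\sigma\le1$, we have $S(n,\sigma)\le(n/\sigma)^{O(\log n)}$. For the centered matrix $G$, we have $\operatorname{gr}(G)\le n^{O(1)}$ with probability tending to one.*

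Sankar, Spielman and Teng (2006) proved a polynomial smoothed bound for elimination *without* pivoting. Any counterexample must therefore make the pivot order depend on the noise.

## 4 Theoretical Backgrounds

### 4.1 Consecutive Pivots

Let $Y=A\Omega$ and $X_t=\Pi_tA$. A *window* is a pair $t<t'$, and its length is $t'-t$. For a window with nonzero pivots, put $J=\{t+1,\dots,t'\}$ and $I=\{i_{t+1},\dots,i_{t'}\}$. Let $Q$ have orthonormal rows spanning the row space of $(X_t)_I$.

**Lemma 3 (Window Identities).**
$$
|p_{t+1}\cdots p_{t'}|=\operatorname{vol}((X_t)_I)\,|\det(Q\Omega_J)|,
\qquad
X_{t'}=X_t-X_t\Omega_J(Q\Omega_J)^{-1}Q .
$$

These are the usual determinant and Schur complement formulas for elimination on $X_t\Omega_J$, after writing $(X_t)_I=BQ$.

We also use a standard invariance. Multiplying $Y$ on the right by an invertible upper triangular matrix preserves the pivot choices, and multiplies $p_t$ by the $t$-th diagonal entry.

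### 4.2 Small Singular Values

A Gaussian matrix is very unlikely to have many small singular values. Estimates of this type go back to Szarek (1991). We prove the following version in Appendix B.

**Lemma 4.** *Let $\bar Z\in\mathbb R^{\ell\times\ell}$ be fixed and $1\le s\le\ell$. The probability that $\bar Z+G$ has at least $s$ singular values at most $\varepsilon$ is at most $\ell^s(\varepsilon\sqrt\ell)^{s^2}$.*

## 5 Main Results

Theorem 5 constructs one stage of the counterexample, and Theorem 6 follows by iteration. Theorem 7 is the upper bound. Together they give Theorem 8.

### 5.1 Amplification with Error Correction

An *$\eta$-copy* of a matrix $M$ with *gain* $\alpha>0$ is a matrix
$$
\alpha\,\widetilde M(I+\Gamma),\qquad \|\Gamma\|_2\le\eta .
$$
Here $\widetilde M$ has one row within Euclidean distance $\eta^3$ of each row of $M$. It may also have any number of *extra rows* of norm at most $\eta$. The order of the rows is arbitrary.

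**Theorem 5 (The Amplifier).** *There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge2$ be an integer and $K=(3/2)^d-1$. Let $M'$ have $v$ columns and $\rho(M')\le3/2$. Suppose that*
$$
w:=v+(2v^2+v)d\le K,\qquad 0<\eta\le K^{-C_0}.
$$
*Then there is a matrix $M$ with $w$ columns, $\rho(M)\le3/2$, and at most $9w^2K$ more rows than $M'$, for which the following holds. On every $\eta$-copy of $M$ with gain $\alpha$, the first $w-v$ pivots are nonzero, and the remaining Schur complement is a $(w^{C_0}\eta)$-copy of $M'$ with gain at least $\alpha K/2$.*

Wilkinson's example multiplies the entries by about $K$, but it also multiplies their relative error by about $K$. Here the relative error grows only by a power of the dimension $w$, which can be far smaller than $K$.

### 5.2 The Lower Bound

**Theorem 6 (Robust Superpolynomial Growth).** *For every sufficiently small $\delta>0$ and every $n\ge1/\delta$, there is an orthogonal matrix $\bar A\in\mathbb R^{n\times n}$ with the following property. On every $A$ with $\|A-\bar A\|_{\max}\le\delta$, partial pivoting produces a pivot of absolute value at least*
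$$
(1/\delta)^{c\log\log(1/\delta)}.
$$

The perturbation may be adversarial. For $\delta=1/n$, some CUR residual has an entry of size $n^{c\log\log n}$, although $\|A\|_2\le2$.

### 5.3 The Upper Bound

The next theorem covers additive noise when $A=I$, and Gaussian sketching when $\bar\Omega=0$ and $\sigma=1$.

**Theorem 7.** *Let $A\in\mathbb R^{m\times n}$ with $m\ge16$. Let $k\ge0$ and $\max\{1,2k\}\le r<\operatorname{rank}(A)$. Let $\Omega=\bar\Omega+\sigma G\in\mathbb R^{n\times r}$, where $\|\bar\Omega\|_2\le1$ and $0<\sigma\le1$. Run Algorithm 1 on $A\Omega$. For $1/m\le\zeta\le1/2$, with probability at least $1-\zeta$,*
$$
\max_{2k\le t\le r}\rho(\Pi_tA)\le
\Big(\frac r\zeta\Big)^{C}\Big(\frac{\log m}{\sigma}\Big)^{C\log\log m}\|A-A_k\|_2 .
$$

**Theorem 8 (The Smoothed Growth Factor).** *For all sufficiently large $n$ and $n^{-2}\le\sigma\le1$,*
$$
n^{-1}\sigma^{-c\log\log n}\le S(n,\sigma)\le n^C\sigma^{-C\log\log n}.
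$$
*For every fixed $a>0$, we have $S(n,n^{-a})=n^{\Theta(\log\log n)}$.*

In this range of $\sigma$, the smoothed growth factor is therefore polynomial in $n$ exactly when $\sigma\ge n^{-O(1/\log\log n)}$.

**Corollary 9 (CUR from Sketched Pivoting).** *Let $m,n\ge16$, $k\ge1$ and $\operatorname{rank}(A)>2k$. Select $2k$ rows $\mathbf R$ and $2k$ columns $\mathbf C$ by partial pivoting on Gaussian sketches of $A$ and $A^T$ with $2k$ columns. This takes $O(mnk)$ operations. With probability at least $7/8$,*
$$
\|A-\mathbf C(\mathbf C^\dagger A\mathbf R^\dagger)\mathbf R\|_2
\le(2k)^C(m+n)^{1/2+o(1)}\|A-A_k\|_2 .
$$

The exponent $1/2$ cannot be improved by any selection rule (Boutsidis, Drineas and Magdon-Ismail, 2014).

Several ingredients of Theorem 7 come from earlier work. Sankar (2004) and Huang and Tikhomirov (2024) combine intermediate singular values with a union bound over pivot sets. Bounding the smallest residual through a product of pivots is familiar from greedy approximation (DeVore, Petrova and Wojtaszczyk, 2013). Gilles (2026) and Divan and Gilles (2026) give related convergence rates for other pivot rules. The last step of our proof adapts Wilkinson's (1961) analysis of complete pivoting.

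## 6 Discussions

Fragility of bad inputs does not fully explain the success of partial pivoting, since there are balls of radius $1/n$ on which the growth is superpolynomial throughout. The failure is nevertheless mild. Under inverse-polynomial noise, the logarithm of the smoothed growth factor is $\Theta(\log n\log\log n)$, compared with $\Theta(n)$ in the worst case.

The lower bound is asymptotic and needs enormous dimensions, so it does not predict failures at practical sizes. We have not optimized any constants. We also leave open the exact order of $S(n,\sigma)$ for superpolynomially small $\sigma$.

## Appendix A. Construction of the Amplifier

We use the parameters of Theorem 5 and put $T=w-v$.

**Coordinates.** The first $T$ coordinates of $\mathbb R^w$ are *working coordinates*. The remaining ones, $o_1,\dots,o_v$, are *outputs*. Split the working coordinates into consecutive blocks of length $d$:

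- First come $2v^2$ *sensing blocks*, labelled $(i,j,\epsilon)$ with $1\le i,j\le v$ and $\epsilon=\pm1$. Such a block has *tail* $i$.
- Then come $v$ *correcting blocks*, labelled $j=1,\dots,v$. Such a block has tail $j$.

Let $h(t)\in\{1,\dots,d\}$ be the position of $t$ in its block.

**Intended pivot columns.** If the block containing $t$ has tail $i$, put
$$
u_t=e_t-\frac12\Big(e_{o_i}+\sum_{s>t\text{ in the same block}}e_s\Big).
$$
This is Wilkinson's pattern with multiplier $-1/2$. Summing a geometric series gives, for a block $\mathcal B$ with tail $i$,
$$
\sum_{t\in\mathcal B}(3/2)^{h(t)-1}u_t=\mathbf 1_{\mathcal B}-Ke_{o_i}. \tag{1}
$$

Put $W_t=\frac12(3/2)^{d-h(t)}$. Its value at the start of a block is $W_*=(K+1)/3$. Define the unit vectors
$$
z_j=\nu^{-1}\Big(e_{o_j}+\sum_{t\text{ with tail }j}W_te_t\Big). \tag{2}
$$
Each tail belongs to $2v+1$ blocks. Thus $\nu$ does not depend on $j$, and $\sqrt3\,W_*\le\nu\le\sqrt w\,K$.

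The $z_j$ have disjoint supports. They are orthogonal to every $u_t$, because within each block $W_t=\frac12(1+\sum_{s>t}W_s)$. Consequently there is an orthogonal matrix $H$ whose last $v$ columns are $z_1,\dots,z_v$ and whose first $t$ columns have the same span as $u_1,\dots,u_t$ for each $t\le T$.

**Rows.** Put $b_t=e_t$, except when $t$ is the first coordinate of correcting block $j$. In that case put
$$
b_t=e_t-\frac1w\sum_{i,\epsilon}\epsilon\sum_{s\in(i,j,\epsilon)}e_s. \tag{3}
$$
Let
$$
g=\frac{w\nu^2}{2W_*K},\qquad g_t=g(3/2)^{h(t)-1},\qquad
\Theta=\frac\eta K\mathbb Z\cap[-4w\eta,4w\eta].
$$
The bounds on $\nu$ give $1\le g\le2w^2$. Let $F$ have the following rows.

1. Each row of $M'$, placed on the output coordinates.
2. The row $b_t$, for each $t$ in a correcting block.
3. For each $t$ in a sensing block $(i,j,\epsilon)$ and each $\theta\in\Theta$, the row
$$
q_{t,\theta}=(1-g_t\theta^2/2)\,e_t+g_t\theta\,(z_i+\epsilon z_j).
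$$

We say that rows of types 2 and 3 are *attached to $t$*. The amplifier is $M=FH$.

The rows $q_{t,\theta}$ compete at step $t$, and the winning value of $\theta$ records a linear function of the perturbation. The rows (3) feed these records back with the opposite sign.

## Appendix B. Proofs

### B.1 The Proof of Theorem 5

In this proof, $O_w(x)$ denotes a quantity of norm at most $w^Cx$, where $C$ is absolute and independent of $C_0$. Since $4\le w\le K$ and $\eta\le K^{-C_0}$, we can make $O_w(K^4\eta)$ as small as needed by choosing $C_0$ large.

We have $|\Theta|\le9wK$, $\|b_t\|_2\le\sqrt{1+1/w}$, and $q_{t,\theta}=b_t+O_w(K\eta)$. These give the asserted row count and row norms.

By scaling, assume the copy has gain 1. Write it as $\widetilde FH(I+\Gamma)$. The rows of $\widetilde F$ are within $\eta^3$ of those of $F$, apart from extra rows of norm at most $\eta$.

For a coefficient vector $a$, put $y=H(I+\Gamma)a$. The corresponding combination of columns of the copy is $\widetilde Fy$. The last $v$ coordinates of $a$ are
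$$
a_{o_j}=(z_j+\gamma_j)^Ty,\qquad\|\gamma_j\|_2\le2\eta, \tag{4}
$$
where the $\gamma_j$ depend only on $H$ and $\Gamma$. Define the $v\times v$ matrix $\Delta$ by $\Delta_{ji}=\gamma_j^Te_{o_i}$.

**Step 1: the pivot order.** We prove by induction that step $t\le T$ has a nonzero pivot and selects a row attached to $t$. We also show that, in a sensing block $(i,j,\epsilon)$, the selected parameter satisfies
$$
\theta_t=-(\gamma_i+\epsilon\gamma_j)^Tu_t+O_w(\eta/K). \tag{5}
$$

The matrix $B=(b_s^Tu_t)_{s,t\le T}$ is unit lower triangular and factors as $B=NL$, with the following factors.

- The rows of $N$ are the $b_s$, restricted to the working coordinates. By (3), $(N-I)^2=0$ and $\|N^{-1}\|_2\le2$.
- The matrix $L$ is block diagonal. Each block has ones on its diagonal and $-1/2$ below it. The inverse of a block has entries $\frac12(3/2)^{s-t-1}$ below the diagonal.

Hence $B$ and all its leading principal submatrices have inverses of size $O_w(K)$.

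By induction, the row selected at each step $s<t$ is $b_s+O_w(K\eta)$. The current pivot column is a nonzero multiple of $\widetilde Fy$, where
$$
y=(I+H\Gamma H^T)\Big(u_t+\sum_{s<t}\lambda_su_s\Big)
$$
and the $\lambda_s$ make all previously selected rows vanish on $y$. The matrix of this linear system differs from a leading submatrix of $B$ by $O_w(K\eta)$. Its right-hand side is $O_w(K\eta)$. Therefore $\lambda=O_w(K^2\eta)$. After rescaling so that $y_t=1$, we obtain
$$
y=u_t+O_w(K^2\eta),\qquad \|y\|_2\le w. \tag{6}
$$

Up to errors $O_w(K^2\eta)$, the rows have the following absolute values on $y$.

- Rows attached to $t$ have value 1.
- Rows of $M'$ have value at most $3/4$.
- Rows attached to other coordinates have value at most $1/2$. For the rows (3), this uses $(1+d/2)/w\le1/2$.
- Extra rows have value 0.

So a row attached to $t$ wins, and the pivot is nonzero.

In a sensing block, put $x=(z_i+\epsilon z_j)^Ty$. The last $v$ coefficients of $y$ vanish, so (4) gives $x=-(\gamma_i+\epsilon\gamma_j)^Ty$. In particular $|x|\le4w\eta$, and some point of $\Theta$ is within $\eta/K$ of $x$. The competing values are positive and equal
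$$
q_{t,\theta}^Ty=1+\frac{g_t}2x^2-\frac{g_t}2(\theta-x)^2,
$$
each up to an error of at most $w\eta^3$. Since $g_t\ge1$, the winner satisfies
$$
(\theta_t-x)^2\le(\eta/K)^2+4w\eta^3\le4(\eta/K)^2.
$$
Together with (6), this proves (5).

**Step 2: first estimates for the Schur complement.** Fix a unit vector $f\in\mathbb R^v$. The Schur complement after $T$ steps maps $f$ to $\widetilde Fy$, where $y=y(f)$ is annihilated by all $T$ selected rows and satisfies
$$
(z_j+\gamma_j)^Ty=f_j\qquad(1\le j\le v). \tag{7}
$$
The map $y\mapsto\big((b_t^Ty)_t,(z_j^Ty)_j\big)$ has an inverse of size $O_w(K)$. Indeed, $N^{-1}$ recovers the working coordinates, and (2) then recovers the outputs. Our system differs from this map by $O_w(K\eta)$. It follows that
$$
y=O_w(K),\qquad y_t=O_w(K^2\eta)\quad(t\le T),\qquad z_j^Ty=f_j+O_w(K\eta). \tag{8}
$$

Equations (2) and (7) give the exact identity
$$
y_{o_j}=\nu f_j-\nu\gamma_j^Ty-\sum_{t\text{ with tail }j}W_ty_t. \tag{9}
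$$
The middle term can have order $K^2\eta$. We show that the sum cancels it, up to a common multiple of $f_j$.

**Step 3: cancellation.** Let $t$ belong to a sensing block $(i,j,\epsilon)$. Its selected row gives $q_{t,\theta_t}^Ty=O_w(K\eta^3)$. By (8),
$$
y_t=-g_t\theta_t(f_i+\epsilon f_j)+O_w(K^2\eta^2). \tag{10}
$$
Since $W_tg_t=gW_*=O_w(K)$, all sensing coordinates together contribute only $O_w(K\eta)$ to the sum in (9).

Combining (1) and (5) gives
$$
\sum_{t\in(i,j,\epsilon)}(3/2)^{h(t)-1}\theta_t
=K(\Delta_{ii}+\epsilon\Delta_{ji})+O_w(\eta).
$$
Hence, by (10),
$$
\sum_{t\in(i,j,\epsilon)}y_t
=-gK(\Delta_{ii}+\epsilon\Delta_{ji})(f_i+\epsilon f_j)+O_w(\eta).
$$
Moreover,
$$
\sum_{i,\epsilon}\epsilon(\Delta_{ii}+\epsilon\Delta_{ji})(f_i+\epsilon f_j)
=2(\Delta f)_j+2\operatorname{tr}(\Delta)f_j .
$$

Each coordinate of a correcting block satisfies $b_t^Ty=O_w(K\eta^3)$. For the first coordinate $t$ of correcting block $j$, equation (3) and the identity $2gKW_*/w=\nu^2$ now yield
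$$
W_ty_t=-\nu^2\big((\Delta f)_j+\operatorname{tr}(\Delta)f_j\big)+O_w(K\eta).
$$
The other coordinates of that block contribute $O_w(K^2\eta^3)$. Thus (9) becomes
$$
y_{o_j}=\nu f_j-\nu\gamma_j^Ty+\nu^2(\Delta f)_j
+\nu^2\operatorname{tr}(\Delta)f_j+O_w(K\eta). \tag{11}
$$

In particular, $y_{o_j}=\nu f_j+O_w(K^2\eta)$. Together with (8), this gives
$$
\gamma_j^Ty=\nu(\Delta f)_j+O_w(K^2\eta^2).
$$
Substituting into (11) cancels the terms containing $\Delta f$. The vector of outputs is therefore
$$
y_{\rm out}=\beta f+O_w(K\eta),\qquad \beta=\nu+\nu^2\operatorname{tr}(\Delta).
$$
Since $\nu\ge K/\sqrt3$ and $\nu\operatorname{tr}(\Delta)=O_w(K\eta)$, we have $\beta\ge K/2$. The vector $y$ is linear in $f$, so
$$
y_{\rm out}=\beta(I+\Gamma')f,\qquad\Gamma'=O_w(\eta).
$$

**Step 4: the new copy.** By (8) and the last display, $y=Py_{\rm out}$ for a matrix $P=O_w(1)$ whose output rows form the identity. The Schur complement is $\beta\,(\widetilde FP)(I+\Gamma')$. We check the rows of $\widetilde FP$.

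- A row corresponding to a row $\mu$ of $M'$ equals $\mu+O_w(\eta^3)$.
- An old extra row has norm $O_w(\eta)$.
- An unselected sensing row has value $O_w(K\eta)$ on $y(f)$, by (8) and (10). It therefore gives a row of $\widetilde FP$ of norm $O_w(\eta)$.
- Selected rows are zero.

For large enough $C_0$, this is a $(w^{C_0}\eta)$-copy of $M'$ with gain $\beta$. ∎

### B.2 The Proof of Theorem 6

Choose the largest $d$ for which $K=(3/2)^d-1$ satisfies $K^{9C_0+3}\le1/\delta$. Let $\tau$ be the largest integer with $(4d)^{2^\tau}\le K$. Then
$$
\log K=\Theta(\log(1/\delta)),\qquad \tau=\Theta(\log\log(1/\delta)).
$$

Put $w_0=1$ and $w_i=w_{i-1}+(2w_{i-1}^2+w_{i-1})d$. Since $w_i\le4dw_{i-1}^2$, we have $4dw_i\le(4d)^{2^i}$. Consequently $w_i\le K$ for $i\le\tau$, and $\prod_{i\le\tau}w_i\le K^2$.

Set $\eta_\tau=K^{-3C_0}$ and $\eta_{i-1}=w_i^{C_0}\eta_i$. All these numbers are at most $K^{-C_0}$.

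Start with $M_0=[1]$. Obtain $M_i$ from $M_{i-1}$ by Theorem 5 with parameter $\eta_i$. The matrix $M=M_\tau$ has $w=w_\tau$ columns and at most $1+9\tau K^3\le K^4\le n$ rows. In particular, $\|M\|_2\le\frac32K^2$. Pad $M$ with zero rows to height $n$.

Applying Theorem 5 a total of $\tau$ times turns any $\eta_\tau$-copy of $M$ with gain 1 into an $\eta_0$-copy of $[1]$ with gain at least $(K/2)^\tau$. Its $w$-th pivot therefore has absolute value at least $\frac12(K/2)^\tau$. In particular, $M$ itself has full column rank.

Write $M=Q_1T_1$, where $Q_1$ has orthonormal columns and $T_1$ is invertible and upper triangular. Extend $Q_1$ to an orthogonal matrix $\bar A$.

Suppose $\|A-\bar A\|_{\max}\le\delta$, and let $A'$ consist of the first $w$ columns of $A$. Then
$$
\rho(A'T_1-M)\le\tfrac32K^2\sqrt w\,\delta\le K^3\delta\le\eta_\tau^3 .
$$
So $A'T_1$ is an $\eta_\tau$-copy of $M$. By the triangular invariance in Section 4.1, the $w$-th pivot of $A$ has absolute value at least
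$$
\frac{(K/2)^\tau}{3K^2}\ge(1/\delta)^{c\log\log(1/\delta)}. \qquad\blacksquare
$$

### B.3 The Proof of Lemma 4

Put $Z=\bar Z+G$. On the stated event, there is an $s$-dimensional subspace on which $\|Zu\|_2\le\varepsilon\|u\|_2$. Choose a set $S$ of $s$ rows with maximal absolute determinant in a basis matrix of this subspace. By Cramer's rule, the subspace has a basis that restricts to the identity on $S$ and has all entries at most 1 in absolute value.

Thus each column of $Z$ indexed by $S$ lies within $\varepsilon\sqrt\ell$ of the span of the columns outside $S$.

Fix $S$ and condition on the outside columns. Choose $s$ orthonormal vectors perpendicular to their span. The inner products with the columns in $S$ are $s^2$ independent Gaussians of variance 1. Each lies in $[-\varepsilon\sqrt\ell,\varepsilon\sqrt\ell]$ with probability at most $\varepsilon\sqrt\ell$. A union bound over $S$ finishes the proof. ∎

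### B.4 The Proof of Theorem 7

Scaling $\Omega$ does not change $\Pi_t$. We may therefore take $\Omega=\bar\Omega+G$ with $\|\bar\Omega\|_2\le b:=1/\sigma$. For the analysis, append one more standard Gaussian column.

Put $X_t=\Pi_tA$ and $\rho_t=\rho(X_t)$. Since $r<\operatorname{rank}(A)$, almost surely $\rho_t>0$ and $p_{t+1}\ne0$ for all $t\le r$.

**Step 1: estimates for all windows.** With probability at least $1-\zeta/2$, every window $0\le t<t'\le r+1$, of length $\ell$, satisfies:

- **(a)** $\prod_{j=t}^{t'-1}(\rho_j/|p_{j+1}|)\le4^\ell(r/\zeta)^C$.
- **(b)** $\|Q\Omega_J\|_2\le Cb\sqrt{\ell\log m}$ and $\rho(X_t\Omega_J)\le Cb\sqrt{\ell\log m}\,\rho_t$.
- **(c)** At most $\sqrt{\ell\log m}$ singular values of $Q\Omega_J$ are below $c\ell^{-3/2}$.

For (a), condition on the first $j$ columns and consider a longest row of $X_j$. It shows that $|p_{j+1}|/\rho_j$ is at least the absolute value of a Gaussian of variance 1. Every such Gaussian $\xi$ satisfies $\mathbb E|\xi|^{-1/2}\le2$. Hence the square root of the product in (a) has expectation at most $2^\ell$. Apply Markov's inequality and a union bound over windows.

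For (b) and (c), condition on the first $t$ columns. For each of the at most $m^\ell$ candidate sets $I$ on which $X_t$ has full row rank, the matrix $Q$ is fixed and $QG_J$ is standard Gaussian. The tail bound for Gaussian matrix norms gives failure probability at most $m^{-C\ell}$ for the first part of (b), with $C$ as large as desired. It gives the second part in the same way, row by row.

Lemma 4 with $s=\lfloor\sqrt{\ell\log m}\rfloor+1$ gives the same failure probability for (c). If $s>\ell$, then (c) is trivial. A union bound over sets, rows and windows completes this step, because $r+1\le m$ and $\zeta\ge1/m$.

By (a), (b) and Lemma 3,
$$
\prod_{j=t}^{t'-1}\rho_j
\le(r/\zeta)^C\big(Cb\sqrt{\ell\log m}\big)^\ell\operatorname{vol}((X_t)_I). \tag{12}
$$

**Step 2: a good starting time.** We claim that, except with further probability $\zeta/2$, some $t_0\le2k$ satisfies
$$
\rho_{t_0}\le(r/\zeta)^C(b\log m)^C\|A-A_k\|_2. \tag{13}
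$$
For $k=0$, take $t_0=0$.

Otherwise, let $V$ hold the top $k$ right singular vectors of $A$, and let $\Omega_1$ hold the first $k$ columns of $\Omega$. Put
$$
E=A\big(I-\Omega_1(V^T\Omega_1)^{-1}V^T\big)
=(A-A_k)\big(I-\Omega_1(V^T\Omega_1)^{-1}V^T\big).
$$
Then $X_k=\Pi_kE$. Lemma 4 with $s=1$ and the Gaussian tail bound show that, with probability at least $1-\zeta/2$,
$$
\rho(E)\le Cbk^2\zeta^{-1}\sqrt{\log m}\,\|A-A_k\|_2.
$$

Let $I_0$ be the first $k$ pivot rows and $I$ the next $k$. Let $L$ be the $m\times k$ matrix of normalized pivot columns $x/p_t$ from the first $k$ steps. Its entries are at most 1 in absolute value, and $|\det L_{I_0}|=1$.

The nonzero columns of $(\Pi_k)_I$ lie in the block $[-L_IL_{I_0}^{-1},\ \mathrm{Id}]$. Therefore
$$
\operatorname{vol}((\Pi_k)_I)^2=\det(L_{I_0}^TL_{I_0}+L_I^TL_I)\le(2k)^k.
$$
Since $\|E_{I_0\cup I}\|_2\le\sqrt{2k}\,\rho(E)$, we get $\operatorname{vol}((X_k)_I)\le(2k\rho(E))^k$. Applying (12) to the window from $k$ to $2k$ proves (13).

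**Step 3: approaching the worst time.** Let $t_*$ maximize $\rho_t$ over $t_0\le t\le r$. For $t_0\le t\le t_*$, put
$$
D(t)=\log(\rho_{t_*}/\rho_t)\ge0.
$$
It remains to bound $D(t_0)$.

Let $\ell_0=C_1\log^2m$, with $C_1$ large. Suppose that $t_*-t\le\ell$ for an integer $\ell>\ell_0$, and put $\ell'=\lceil\ell^{7/8}\rceil$. We claim that some $t'\in[t,t_*]$ satisfies
$$
t_*-t'\le\ell',\qquad D(t')\ge(1-\ell^{-1/8})D(t)-C\log(b\ell). \tag{14}
$$
If $t_*-t\le\ell'$, take $t'=t$.

Otherwise, put $s=t_*-\ell'$ and $q=\lfloor\ell^{3/4}\rfloor$. Apply Lemma 3 to the window from $t$ to $s$, and split $(Q\Omega_J)^{-1}$ using its SVD. By (b) and (c), $X_s$ is the sum of a matrix of rank at most $q$ and a matrix whose rows have norm at most $b\ell^C\rho_t$.

Also $\rho_s\le\rho_{t_*}$. Hence any $\ell'$ rows of $X_s$ have volume at most
$$
\big(\sqrt{\ell'}\,\rho_{t_*}\big)^q\big(\sqrt{\ell'}\,b\ell^C\rho_t\big)^{\ell'-q}.
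$$
Apply (12) to the window from $s$ to $t_*$. Since $r/\zeta\le m^2$ and $\ell'\ge\log m$, some $t'$ in this window has
$$
\rho_{t'}\le(b\ell)^C\rho_{t_*}^{\,q/\ell'}\rho_t^{\,1-q/\ell'}.
$$
This proves (14).

Iterate (14), starting from $t=t_0$ and $\ell=r$, until $\ell\le\ell_0$. There are $O(\log\log m)$ iterations. Over these iterations, $\sum\log\ell=O(\log r)$, and $\sum\ell^{-1/8}\le1/2$ when $C_1$ is large. We obtain a time $t_1$ with $0\le t_*-t_1\le\ell_0$ and
$$
D(t_0)\le2D(t_1)+C\log r+C\log b\,\log\log m. \tag{15}
$$

**Step 4: the last short window.** Put $d_j=D(t_*-j)$ for $0\le j\le t_*-t_1$. Apply (12) to the window from $t_*-j$ to $t_*+1$, and bound the volume by $\rho_{t_*-j}^{\,j+1}$. For $j\ge1$, this gives
$$
d_j\le\frac1j\sum_{i<j}d_i+2\lambda+\frac{\kappa}{j},
\qquad
\lambda=C\log(b\log m),\quad \kappa=C\log(r/\zeta).
$$
The average of $d_0,\dots,d_j$ therefore exceeds the previous average by at most $(2\lambda+\kappa/j)/(j+1)$. Since $d_0=0$, summation gives
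$$
d_j\le2\lambda(1+\log j)+2\kappa.
$$
Thus $D(t_1)\le C\log(b\log m)\log\log m+C\log(r/\zeta)$. Combining this with (13) and (15) proves the theorem. ∎

### B.5 The Proofs of Theorem 8 and Corollary 9

For the upper bound, let $Y=\bar A+\sigma G$. Apply Theorem 7 with $A=I_n$, $k=0$, $r=n-1$ and $\zeta=1/n$, taking $\Omega$ to be the first $n-1$ columns of $Y$. Since $(\log n)^{\log\log n}\le n$, with probability at least $1-1/n$ we have
$$
\max_t\rho(\Pi_t)\le n^C\sigma^{-C\log\log n}.
$$
Now use $\|\Pi_tY\|_{\max}\le\sqrt n\,\rho(\Pi_t)\|Y\|_{\max}$. This bound holds for every $0<\sigma\le1$.

If $\sigma\ge n^{-1/\log\log n}$, the stated lower bound follows from $\operatorname{gr}\ge1$, with $c\le1$.

If $n^{-2}\le\sigma<n^{-1/\log\log n}$, apply Theorem 6 with $\delta=\sqrt\sigma$. Here $\log\log(1/\delta)\ge\frac12\log\log n$ for large $n$, and
$$
\Pr(\|\sigma G\|_{\max}>\delta)\le2n^2e^{-1/(2\sigma)}=o(1).
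$$
On the complementary event, $\|Y\|_{\max}\le2$, and the lower bound follows. For $\sigma<n^{-2}$, the same argument with $\delta=1/n$ gives $S(n,\sigma)\ge n^{c\log\log n}$. This proves Theorem 8. ∎

For Corollary 9, note that $\Pi_{2k}A=A-W\mathbf R$ for some matrix $W$. Hence
$$
\|A-A\mathbf R^\dagger\mathbf R\|_2\le\|\Pi_{2k}A\|_2\le\sqrt m\,\rho(\Pi_{2k}A).
$$
Apply Theorem 7 to both $A$ and $A^T$, with $\bar\Omega=0$, $\sigma=1$, $r=2k$ and $\zeta=1/16$. The corollary then follows from
$$
\|A-\mathbf C\mathbf C^\dagger A\mathbf R^\dagger\mathbf R\|_2
\le\|A-\mathbf C\mathbf C^\dagger A\|_2+\|A-A\mathbf R^\dagger\mathbf R\|_2. \qquad\blacksquare
$$
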